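# On the Exact Linear Minimaxity of Local Polynomial Regression under Least Squares Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gasser, Gijbels, Brockmann and Engel found that the Epanechnikov weight is optimal for univariate local polynomial fits of every order. They obtained exact linear minimaxity only for the lowest orders, and left the boundary region open. We settle both questions when their bound on the Taylor remainder is replaced by a known bound on the lack of fit of local least squares polynomials.

For known error variances we find the minimax linear estimator explicitly, in finite samples, for any dimension, order and derivative. The design is arbitrary, provided that it identifies this derivative for polynomials and does not contain the estimation point. The estimator is an average of ordinary least squares fits, with weights given by a convex minorant. On the line, with smoothness calibrated by a monomial, it is exactly the triangular-weight fit for every one-sided design.

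For regular random designs, the spherical Epanechnikov fit is asymptotically linear minimax at interior points, in every dimension, whenever the degree minus the order of the derivative is odd. We also obtain the minimax kernel at every position relative to a flat boundary or a convex corner, and the best bandwidth matrix for a nonsingular indefinite Hessian. Under normal errors the efficiency among all estimators is at least 89.4%.

**Key words.** Boundary kernel, convex minorant, local polynomials, minimax risk, recursive residuals, universal weighting scheme.

**Abbreviated title.** Exact minimaxity of local polynomials.

**AMS subject classification.** Primary 62G08. Secondary 62C20.

## 1 Introduction

Consider responses $Y_i=m(X_i)+\varepsilon_i$ with $X_i\in\mathbb R^d$. We wish to estimate a derivative $D^\nu m(x_0)$ of total order $s=|\nu|\le p$ by fitting polynomials of degree $p$ near $x_0$. Write $\mathcal P$ for the polynomials of degree at most $p$, and put $k=p+1$.

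Fan, Gasser, Gijbels, Brockmann and Engel (1997), hereafter FGGBE, showed that in one dimension the Epanechnikov weight minimizes the asymptotic mean squared error for all $p$ and $s$ with $p-s$ odd. Cheng, Fan and Marron (1997) found that the triangular weight plays the same role at an endpoint. These results compare local polynomial fits with one another. To compare them with other methods, FGGBE followed Fan (1993) and used the class

$$|m(x)-T_m(x)|\le C_0|x-x_0|^{k}/k!, \tag{1.1}$$

where $T_m\in\mathcal P$ is the Taylor polynomial at $x_0$. They proved exact linear minimaxity for $(p,s)=(1,0)$ and $(2,1)$, and for the multivariate local linear fit. At higher orders their upper and lower bounds differ. They also left open the choice of weights between the endpoint and the interior, and the choice of bandwidth matrix when the Hessian is indefinite.

The class (1.1) cannot explain the universality of these weights. Its minimax kernel is a soft-thresholded polynomial (Sacks and Ylvisaker (1978)), which vanishes on an interval around each sign change away from the origin. It therefore differs from the Epanechnikov equivalent kernel for every $p\ge3$. Armstrong and Kolesár (2020) tabulate the resulting efficiencies. Under a bound on $m^{(k)}$ the minimax weights are different again, and are usually computed numerically (Imbens and Wager (2019)).

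We measure smoothness in the way the method itself does, by least squares. Let $W_h$ be the part of the support within distance $h$ of $x_0$, and let $|W_h|$ be its volume. We assume that

$$\min_{P\in\mathcal P}\ \frac1{|W_h|}\int_{W_h}(m-P)^2\le C^2|W_h|^{2k/d}\qquad\text{for all }h>0. \tag{1.2}$$

Up to constants this is the pointwise smoothness of Calderón and Zygmund (1961). Imposed at every point, it characterizes functions with Lipschitz derivatives of order $p$ (Campanato (1964)).

For $d=1$, choose $C$ so that $C_0x^k/k!$ gives equality in (1.2). The class then contains every $m$ with $|m^{(k)}|\le C_0$, as (1.1) does. To see this, interpolate $m$ at the zeros of the monic orthogonal polynomial $\pi$ of degree $k$ on $W_h$. The error is at most $C_0|\pi|/k!$.

Our main result solves the linear minimax problem over such classes exactly, for arbitrary designs. The Epanechnikov and triangular weights emerge as special cases of one rule, and the same rule gives the optimal kernels throughout the boundary region. We treat the smoothness bounds as known. We do not claim minimaxity over (1.1) or over the smaller class $|m^{(k)}|\le C_0$.

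The closest earlier results concern endpoints. Cheng, Fan and Marron (1997) prove optimality in a weak minimax sense, and Chow (2001) proves linear minimaxity over an idealized class. Sidorenko and Riedel (2018) derive linear and quadratic weights near a boundary from the leading-order mean squared error. Our proof uses the hardest one-dimensional subfamily of Donoho and Liu (1991) and Donoho (1994), together with the orthogonality behind recursive residuals (Brown, Durbin and Evans (1975)). The resulting shrinkage has the form found by Pinsker (1980) for ellipsoids.

Section 2 gives the finite-sample theory. Section 3 derives the optimal kernels in higher dimensions and at the boundary. Section 4 treats minimax efficiency under random design. Proofs are in the Appendix.

## 2 Universal optimal weighting scheme for arbitrary designs

Let the design be fixed, and let the errors be uncorrelated with mean zero and known variances $\sigma_i^2>0$. Take $x_0=0$, assume that it is not a design point, and put $\theta(m)=D^\nu m(0)$. Least squares refers to the inner product $\langle a,b\rangle=\sum_i a_ib_i/\sigma_i^2$.

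Let $W_0\subset W_1\subset\dots\subset W_N$ be any nested windows. We assume that for $P\in\mathcal P$ the value $\theta(P)$ is determined by the values of $P$ at the design points in $W_0$. The least squares estimator based on $W_j$ is $\hat\theta_j=\langle U_j,Y\rangle$. Here $U_j$ is a polynomial on $W_j$, vanishes elsewhere, and satisfies $\langle U_j,P\rangle=\theta(P)$ for all $P\in\mathcal P$. Put

$$\theta_j(m)=\langle U_j,m\rangle,\qquad V_j=\|U_j\|^2,\qquad e_j(m)=\min_{P\in\mathcal P}\|(m-P)1_{W_j}\|.$$

These are the mean, the variance and the lack of fit. Given positive numbers $b_0,R_1,\dots,R_N$, let $\mathcal F$ consist of the smooth functions with

$$|\theta_0(m)-\theta(m)|\le b_0,\qquad e_j(m)\le R_j\quad(1\le j\le N). \tag{2.1}$$

The first condition accounts for the scales that the design does not resolve.

Let $\Phi$ be the greatest convex minorant, on $[V_N,V_0]$, of the points $(V_0,0)$ and $(V_j,R_j^2)$, $j\ge1$. Put $\phi=\sqrt{-\Phi'}$ there, and $\phi=\infty$ on $(0,V_N)$. For $\lambda>0$ define

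$$t_\lambda(v)=\min\{1,\phi(v)/\lambda\},\qquad 0<v<V_0, \tag{2.2}$$

and let $t_\lambda=0$ beyond $V_0$. This function descends from 1 to 0 by jumps located at some of the $V_j$. Let $\hat\theta(\lambda)$ be the average of the corresponding $\hat\theta_j$, weighted by the sizes of the jumps. Windows with equal $V_j$ give the same estimator, so this is unambiguous.

**Theorem 1.** *Let $\lambda$ be the unique solution of*

$$\lambda b_0+\int_{\{\phi<\lambda\}}\phi(v)\{\lambda-\phi(v)\}\,dv=1. \tag{2.3}$$

*Then $\hat\theta(\lambda)$ is the unique minimax linear estimator of $\theta(m)$ over $\mathcal F$ under squared error. Its maximum risk is*

$$r=b_0/\lambda+\int t_\lambda(v)\,dv. \tag{2.4}$$

*If the errors are jointly normal, the following also hold.*

*(a) Every estimator, linear or not, has maximum risk at least $0.8\,r$.*

*(b) Suppose that $m$ is random, independent of the errors, and that the bounds (2.1) are required only in root mean square. Then $\hat\theta(\lambda)$ is minimax among all estimators, with risk $r$.*

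*(c) Let $z_\alpha$ be the upper $\alpha$-point of the standard normal law, with $0<\alpha<1/2$. Choose $\lambda$ instead so that $\lambda^2\int t_\lambda^2=z_\alpha^2$, and put $\chi=b_0+\lambda\int t_\lambda$. Then $\hat\theta(\lambda)\pm\chi$ is shortest among all fixed-length intervals that miss on each side with probability at most $\alpha$ throughout $\mathcal F$.*

Thus the dimension, the degree, the derivative and the geometry of the design enter only through a plot of squared lack of fit against variance. Windows lying strictly above the minorant receive no weight.

The connection with the classical weights is exact, even in finite samples. Let $d=1$. Take as windows the intervals $[-h,h]$ that end at a design point, starting with the first one that determines $\theta$ on $\mathcal P$. Choose $b_0$ and the $R_j$ so that $C_0x^k/k!$ gives equality throughout (2.1).

**Theorem 2.** *For this class and any $p$, $s\le p$ and $C_0>0$, the minimax linear estimator is a local polynomial fit of degree $p$ in the following cases.*

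*(a) For every design with all $X_i>0$, it is the fit with weights $\sigma_i^{-2}(h-X_i)_+$, for some $h$.*

*(b) If the design and the variances are symmetric about 0 and $p-s$ is odd, it is the fit with weights $\sigma_i^{-2}(h^2-X_i^2)_+$, for some $h$.*

No regularity of the design is needed. In particular, (a) covers either side of a regression discontinuity design with a discrete running variable.

## 3 Optimal kernels in higher dimensions and at the boundary

Let $\Gamma_0$ be a closed convex cone with nonempty interior, let $c\in\Gamma_0$, and put $\Gamma=\Gamma_0-c$. This is the support as seen from the estimation point, on the scale of the bandwidth. An interior point has $\Gamma=\mathbb R^d$. A point on a flat boundary or at a corner has $c=0$, and intermediate positions have $c\ne0$.

Now use the inner product of $L^2(\Gamma)$ and the windows $W_h=\{z\in\Gamma:|z|\le h\}$. Define $U_h$, $\theta_h$, $V_h$ and $e_h$ as before. Let $\mathcal F(\Gamma)$ consist of the functions that have a Taylor expansion of order $p$ at 0 and satisfy

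$$e_h(m)^2\le R_h^2:=|W_h|^{1+2k/d}\qquad(h>0).$$

We judge a kernel $K$ of bounded support by

$$\sup_{m\in\mathcal F(\Gamma)}\{\langle K,m\rangle-\theta(m)\}^2+\|K\|^2. \tag{3.1}$$

The position $c$ is fixed before the kernel is chosen. This avoids a difficulty noted by FGGBE, that a position expressed in units of the bandwidth moves when the kernel is changed.

Let $\Phi$ be the greatest convex minorant of the curve $(V_h,R_h^2)$, $h>0$. Define $t_\lambda$ and $\lambda$ by (2.2) and (2.3), with $V_0=\infty$ and $b_0=0$. Let $K^*$ be the mixture of the kernels $U_h$ in which $V_h$ has distribution $-dt_\lambda$.

**Theorem 3.** *For every $d$, $p$, $\nu$ and $\Gamma$ as above, $K^*$ is the unique minimizer of (3.1), and the minimum is $r(\Gamma)=\int t_\lambda$.*

*If $\Gamma$ is a cone with vertex 0, put $\beta=k+s+d$ and define $h^*$ by $R_{h^*}^2=(k-s)/\beta$. Then*

$$K^*=\int_0^1U_{uh^*}\,\beta u^{\beta-1}\,du,\qquad r(\Gamma)=\frac{\beta}{k-s}\,V_{h^*}. \tag{3.2}$$

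*If $\Gamma=\mathbb R^d$ and $p-s$ is odd, this is the equivalent kernel of the degree $p$ fit with weight $(1-|z/h^*|^2)_+$. If $\Gamma=[0,\infty)$, it is that of the fit with weight $(1-z/h^*)_+$.*

Formula (3.2) explains the universality. The mixing exponent $\beta$ changes with the order, the derivative and the dimension, but the mixture always collapses to the same weight function.

For the local linear fit the passage from the interior to the endpoint can be described completely.

**Corollary 1.** *Let $d=p=1$, $s=0$ and $\Gamma=[-c,\infty)$ with $c>0$. Let $h^*$ be the right end of the support of $K^*$. There are constants $a_1\in(1,2)$ and $a_2>3$ such that one of the following holds.*

*(i) $h^*\le c$, and $K^*$ is the Epanechnikov kernel.*

*(ii) $c<h^*\le a_1c$, and $K^*$ is the equivalent kernel of the weight $(h^*-z)_+$ on $\Gamma$.*

*(iii) $h^*>a_2c$, and $K^*$ mixes all windows up to $h^*$ except those with $a_1c<h<a_2c$.*

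Numerically, $a_1\approx1.8$ and $a_2\approx3.6$.

## 4 Minimax efficiency

### 4.1 Estimating a derivative in any dimension

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed, with design density $f_X$ and conditional variance $\sigma^2(\cdot)$.

**Condition A**

(a) Near $x_0$ the support coincides with $x_0+\Gamma_0$.

(b) Restricted to the support, $f_X$ and $\sigma^2$ are continuous and positive at $x_0$.

Put

$$\tau_n=\Big\{\frac{\sigma^2(x_0)}{nf_X(x_0)C^2}\Big\}^{1/(2k+d)},\qquad x_n=x_0+\tau_nc.$$

Let $\mathcal L_n$ consist of the functions that are bounded by a fixed positive constant, have a Taylor expansion of order $p$ at $x_n$, and satisfy (1.2) at $x_n$. The target is $D^\nu m(x_n)$.

Since (1.2) does not control individual values of $m$, risks are averaged over the design. Linear estimators may have design-dependent weights. The estimators below are set to zero on an event of probability $o(1/n)$ that depends only on the design and is specified in the proof.

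**Theorem 4.** *Under Condition A, the linear minimax risk over $\mathcal L_n$ is*

$$C^2\tau_n^{2(k-s)}\,r(\Gamma)\,\{1+o(1)\}. \tag{4.1}$$

*It is attained by the estimator with kernel $K^*$ and scale $\tau_n$, corrected to reproduce $\mathcal P$ exactly. It is also attained by the degree $p$ fit with bandwidth $h^*\tau_n$ in these two cases:*

*(a) at an interior point, in any dimension, with $p-s$ odd and the spherical Epanechnikov weight;*

*(b) at an endpoint in one dimension, with the triangular weight.*

*For conditionally normal errors, the minimax risk among all estimators is at least $0.8$ times (4.1).*

In root mean square terms, the efficiency is therefore 100% among linear estimators and at least 89.4% among all estimators. Neither figure deteriorates with $p$, $s$ or $d$.

In case (a) with $d=1$, calibrate $C$ by $C_0x^k/k!$. Then (4.1) is the classical asymptotic mean squared error at this monomial, which is the quantity $b_{\nu,p}$ that FGGBE obtained as a lower bound over (1.1).

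### 4.2 The bandwidth matrix for an indefinite Hessian

Let $p=1$ and $s=0$, and let $x_0$ be interior. Replace the balls by ellipsoids $\{x:|B^{-1}(x-x_0)|\le h\}$ with $|\det B|=1$. Given a symmetric matrix $H$, choose $C$ so that a quadratic with Hessian $H$ gives equality in (1.2). After a linear change of variables, Theorem 4 gives the minimax linear risk over the functions that are no rougher than this quadratic on these windows. Unlike the leading bias term, this criterion does not vanish at saddle points.

**Theorem 5.** *Let $H=H_+-H_-$ be nonsingular, with positive and negative parts of ranks $d_+$ and $d_-$. The leading term of (4.1) is minimized by*

$$BB^T\ \propto\ (d_++2)H_+^{\dagger}+(d_-+2)H_-^{\dagger},$$

*where $\dagger$ denotes the Moore–Penrose inverse. The minimum equals that for a definite Hessian with the same $|\det H|$, multiplied by*

$$\Big(\frac{d+2}{2}\Big)^{d/(d+4)}\Big(\frac{d_-+2}{d_++2}\Big)^{(d_+-d_-)/(d+4)}.$$

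For definite $H$ this recovers the shape found by FGGBE. At a saddle point in the plane the factor is $2^{1/3}$. Analogous shape problems arise in finite element approximation (Mirebeau (2010)).

## Appendix — Proofs of the results

### A.1 Reduction to one variable

We treat the settings of Sections 2 and 3 together, writing $h$ for the index of a window.

In the continuous setting some estimates are needed to justify the integrals below. Since $\Gamma\supset\Gamma_0$, the set $W_h/h$ lies between the unit ball and its intersection with $\Gamma_0$. Hence

$$U_h(z)=h^{-d-s}q_h(z/h)\,1\{|z|\le h\}, \tag{A.1}$$

where the $q_h\in\mathcal P$ have uniformly bounded coefficients. The function $V_h$ is continuous, $V_h\asymp h^{-d-2s}$, and $\theta_h(m)\to\theta(m)$ as $h\to0$. We put $\theta_0=\theta$.

Let $a=(2k+d)/(2s+d)>1$. Then $\Phi(v)\asymp v^{-a}$, and convexity gives $\phi(v)\asymp v^{-(a+1)/2}$. So $\phi$ is integrable at infinity, and the mixing distribution gives mass $O(\rho^{k+s+d})$ to $\{h\le\rho\}$.

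In both settings the left side of (2.3) increases continuously and strictly from 0 to $\infty$. Thus $\lambda$ is well defined.

If $h\le h'$, then $U_{h'}$ is a polynomial on $W_h$. The reproducing property gives

$$\langle U_h,U_{h'}\rangle=V_{h'}=\min(V_h,V_{h'}).$$

Therefore $1_{(0,V_h)}\mapsto U_h$ extends to a linear isometry $J$ on the closed span $\mathcal H$ of these indicators in $L^2(0,V_0)$. In the continuous setting $\mathcal H$ is the whole space.

Fix $h$. Elements of $\mathcal H$ supported above $V_h$ are mapped into the closed span of the differences $U_{h'}-U_h$ with $h'\le h$. These vanish outside $W_h$ and are orthogonal to $\mathcal P$. Elements supported below $V_h$ are mapped to functions that are polynomials on $W_h$. It follows that

$$e_h(Jt)^2=\int_{V_h}^{V_0}t^2\qquad(t\in\mathcal H). \tag{A.2}$$

Projecting an arbitrary $m$ on the span of the differences gives a function $y$ such that

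$$\theta_0(m)-\theta_h(m)=\int_{V_h}^{V_0}y,\qquad \int_{V_h}^{V_0}y^2\le e_h(m)^2. \tag{A.3}$$

The inequality is Bessel's. For $m\in\mathcal F(\Gamma)$ the first integral converges absolutely, by the Cauchy–Schwarz inequality on dyadic intervals.

For any $\lambda>0$ write $t=t_\lambda$. The kernel of the mixture is $K_\lambda=Jt$, so $\|K_\lambda\|^2=\int t^2$. Put

$$b(\lambda)=b_0+\int_{\{t<1\}}\phi\,(1-t)=b_0+\lambda\int t(1-t).$$

**Lemma 1.** *(i) Every $m$ in the class satisfies $|\langle K_\lambda,m\rangle-\theta(m)|\le b(\lambda)$.*

*(ii) The class contains a function $g$ that equals $\lambda K_\lambda$ on the design, or on $\Gamma$ in the continuous setting, and has $\theta(g)=b(\lambda)+\lambda\|K_\lambda\|^2$.*

**Proof.** Averaging the identity in (A.3) over the mixture gives

$$\theta(m)-\langle K_\lambda,m\rangle=\theta(m)-\theta_0(m)+\int(1-t)\,y.$$

The function $w=(1-t)/\phi=(1/\phi-1/\lambda)_+$ is nondecreasing and vanishes near 0. It is constant wherever $\Phi$ is affine. So $dw$ is carried by points $v=V_h$ at which the minorant touches, that is, $\Phi(v)=R_h^2$. By (A.3) and Fubini's theorem,

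$$\int wy^2=\int\Big(\int_v^{V_0}y^2\Big)dw(v)\le\int\Phi\,dw=\int_{\{t<1\}}w\phi^2=b(\lambda)-b_0. \tag{A.4}$$

Since $1-t=w\phi$ on $\{t<1\}$, the Cauchy–Schwarz inequality gives

$$\Big\{\int(1-t)y\Big\}^2\le\{b(\lambda)-b_0\}\int wy^2. \tag{A.5}$$

Together these prove (i).

For (ii), note that $\lambda t\le\phi$. By (A.2),

$$e_h(\lambda K_\lambda)^2\le\Phi(V_h)\le R_h^2.$$

Also $\theta_0(\lambda K_\lambda)=\lambda\int t$. For a finite design, take any smooth $g$ with the required values at the design points and with $\theta(g)=b_0+\lambda\int t$. This is possible because 0 is not a design point.

In the continuous setting take $g=\lambda K_\lambda$. Averaging (A.1) without the indicator gives a polynomial, by the bound on the mixing distribution. The part coming from $h<|z|$ is $O(|z|^k)$. So $g$ is bounded, has bounded support, and has a Taylor expansion of order $p$.

In both settings $\theta(g)=b_0+\lambda\int t=b(\lambda)+\lambda\int t^2$. □

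### A.2 Proof of Theorem 1

Equation (2.3) says that $\lambda b(\lambda)=1$. By Lemma 1(ii), $\lambda\theta(g)=1+\|g\|^2$. By Lemma 1(i), the maximum risk of $\hat\theta(\lambda)$ is at most

$$b(\lambda)^2+\|K_\lambda\|^2=\theta(g)/\lambda=r.$$

Conversely, the risk of any linear estimator $\langle K,Y\rangle$ at $g$ is

$$\{\langle K,g\rangle-\theta(g)\}^2+\|K\|^2\ \ge\ \frac{\theta(g)^2}{1+\|g\|^2}=r. \tag{A.6}$$

Equality holds only for $K=\theta(g)g/(1+\|g\|^2)=K_\lambda$. This proves the main assertion.

(a) The class contains $\xi g$ for $|\xi|\le1$. By sufficiency, this subfamily amounts to one observation from $N(\xi,1/I)$ with $I=\|g\|^2$. The minimax risk for estimating $\xi\in[-1,1]$ from such an observation is at least $0.8/(1+I)$ (Donoho, Liu and MacGibbon (1990)). Multiply by $\theta(g)^2$.

(b) Take expectations in (A.4) and (A.5) and apply Minkowski's inequality. The root mean square bias is still at most $b(\lambda)$. The random function $\xi g$ with $\xi\sim N(0,1)$ satisfies the constraints, and its Bayes risk is $\theta(g)^2/(1+I)=r$.

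(c) Here $\|g\|=z_\alpha$ and $\chi=\theta(g)=b(\lambda)+z_\alpha\|K_\lambda\|$. Lemma 1(i) gives the stated error probabilities. Suppose that another such interval had half-length $\chi'<\chi$, and choose $\xi<1$ with $\xi\chi>\chi'$. The sign of its midpoint would test $\xi g$ against $-\xi g$ with both error probabilities at most $\alpha$. Since $\xi\|g\|<z_\alpha$, this contradicts the Neyman–Pearson lemma. □

### A.3 Proof of Theorem 2

(a) Let $0<x_1<x_2<\cdots$ be the distinct design points, and let $\mu_j$ be the total precision at $x_j$. Index each window by its last point, so that the first window has index $k$. For $h>x_k$, the triangular fit has kernel $L_h=P_h(x)(h-x)_+$ with $P_h\in\mathcal P$. Let $\alpha(h)$ be the coefficient of $x^p$ in $P_h$.

We first show that $P_h$ has $p$ zeros in $(0,h)$. Suppose that it has only $l<p$, counted with multiplicity. Let $q_0=\sum_jc_jx^j$ be the monic polynomial with these zeros. Its coefficients are nonzero and alternate in sign. Put $q=q_0$ if $s>l$. Otherwise put $q=(x-c_{s-1}/c_s)\,q_0$, with $c_{-1}=0$.

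In either case $q\in\mathcal P$ and $\theta(q)=0$. But $P_hq$ has constant sign on $(0,h)$ and vanishes at fewer than $k$ points there. This contradicts $\langle L_h,q\rangle=\theta(q)$. Hence $\alpha(h)\neq0$, and $P_h(h)$ has the sign of $\alpha(h)$.

Next we show that $|\alpha|$ decreases. Let $\tilde P_h$ be the analogue of $P_h$ for estimating the coefficient of $x^p$. Its leading coefficient is a diagonal entry of the inverse moment matrix, so it is positive, and therefore $\tilde P_h(h)>0$. Differentiating that inverse between design points gives

$$\alpha'(h)=-\sum_{x_j<h}\mu_jP_h(x_j)\tilde P_h(x_j)=-\frac{P_h(h)}{\tilde P_h(h)}\sum_{x_j<h}\mu_j\tilde P_h(x_j)^2.$$

The second equality holds because $P_h-\{P_h(h)/\tilde P_h(h)\}\tilde P_h$ is $(h-x)$ times a polynomial of degree less than $p$. Thus $\alpha$ is continuous and of constant sign, and $|\alpha|$ is strictly decreasing. It tends to 0 as $h\to\infty$, since the moment matrix grows linearly in $h$.

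Let $\pi_j$ be the residual of $x^k$ on window $j$, extended by zero. Then $\pi_k=0$ and $\langle\pi_j,\pi_{j-1}\rangle=\|\pi_{j-1}\|^2$. For $j>k$ we have $\pi_j(x_j)\ne0$, because the zeros of an orthogonal polynomial lie strictly between the extreme design points.

Let $x_j\le h\le x_{j+1}$, with no upper limit if $x_j$ is the last point. On window $j$ the kernel $L_h$ is a polynomial of degree $k$ with leading coefficient $-\alpha(h)$, and it reproduces $\theta$ on $\mathcal P$. Therefore

$$L_h=U_j-\alpha(h)\pi_j. \tag{A.7}$$

At $h=x_j$ two of these formulas apply. Equating them gives

$$U_{j-1}-U_j=-\alpha(x_j)(\pi_j-\pi_{j-1}).$$

Taking squared norms, and writing $C_1=C_0/k!$, we obtain

$$\frac{R_j^2-R_{j-1}^2}{V_{j-1}-V_j}=\frac{C_1^2}{\alpha(x_j)^2},\qquad R_k=0.$$

These ratios increase with $j$. So every point lies on the minorant, and $\phi=C_1/|\alpha(x_j)|$ on $(V_j,V_{j-1})$. Now (A.7) becomes

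$$L_h=U_j+\sum_{k<i\le j}\frac{\alpha(h)}{\alpha(x_i)}(U_{i-1}-U_i)=K_\lambda,\qquad\lambda=\frac{C_1}{|\alpha(h)|}.$$

This covers every $\lambda\ge C_1/|\alpha(x_{k+1})|$. For smaller $\lambda$, and when there are only $k$ points, $K_\lambda=U_k$. This equals $L_h$ for $h$ slightly above $x_k$.

(b) Let $\epsilon\in\{0,1\}$ be the common parity of $s$ and $k$. By symmetry, all the kernels and all the residuals of $x^k$ have the form $x^\epsilon q(x^2)$. Put $u=x^2$ and multiply the precisions by $u^\epsilon$. The map $x^\epsilon q(x^2)\mapsto q(u)$ is then an isometry. It carries these objects to those of part (a), with degree $(p-1-\epsilon)/2$ and a multiple of the derivative of order $(s-\epsilon)/2$. The weight $(h^2-u)_+$ is $(h^2-x^2)_+$. □

### A.4 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** The first assertion follows from Lemma 1 and (A.6), exactly as in A.2.

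For a cone, $V_h=V_1h^{-d-2s}$ and $R_h^2=R_1^2h^{2k+d}$. The curve is $\Phi(v)=R_1^2(V_1/v)^a$, which is already convex, and

$$\phi(V_h)^2=aR_h^2/V_h\ \propto\ h^{2\beta}.$$

Define $h^*$ by $\phi(V_{h^*})=\lambda$. Then $t(V_h)=\min\{1,(h/h^*)^\beta\}$, which gives the mixture in (3.2). Integration yields

$$\int t=\frac{\beta}{k-s}V_{h^*},\qquad\int t^2=\frac{2\beta}{2k+d}V_{h^*}.$$

Equation (2.3) reads $\lambda^2\int t(1-t)=1$, and this reduces to $R_{h^*}^2=(k-s)/\beta$.

Rescale so that $h^*=1$. On $W_1$ write $U_1=\sum_{j\le p}Q_j$, with $Q_j$ homogeneous of degree $j$. Integrating in (3.2) gives

$$K^*(z)=\beta\sum_{j\le p}Q_j(z)\,\frac{(1-|z|^{k-j})_+}{k-j}.$$

If $\Gamma=\mathbb R^d$, only terms with $j\equiv s\pmod2$ occur. For $p-s$ odd, each $k-j$ is then even. So $K^*$ is $(1-|z|^2)_+$ times an element of $\mathcal P$. On the half-line, $K^*$ is $(1-z)_+$ times an element of $\mathcal P$. In both cases $K^*$ reproduces $\theta$ on $\mathcal P$, and these two properties characterize the equivalent kernel. □

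**Proof of Corollary 1.** Put $l=|W_h|$ and $u=c/l$. Then $R_h^2=l^5$. Direct computation gives the following.

| | $V_h$ | $\theta_h(z^2)$ | $-dR_h^2/dV_h$ |
|---|---|---|---|
| $u\ge1/2$ | $1/l$ | $l^2/12$ | $5l^6$ |
| $u<1/2$ | $4(1-3u+3u^2)/l$ | $lc-c^2-l^2/6$ | $5l^6/\{4(1-3u)^2\}$ |

As $u$ decreases, the last column increases to infinity at $u=1/3$. It then decreases until $u=1/4$, where it is still larger than at $u=1/2$, and then increases to infinity again. So the minorant replaces a single arc of the curve by a common tangent. The points of contact are some $u_1\in(1/3,1/2)$ and $u_2<1/4$, neither depending on $c$. Setting $a_i=1/u_i-1$ gives the three cases, together with the descriptions in (i) and (iii).

In case (ii) take $m_0=-\sqrt{180}\,z^2$, for which $e_h(m_0)=R_h$. The table shows that the function $y=d\theta_h(m_0)/dV_h$ of (A.3) equals $\phi$ for $h\le h^*$. Thus Bessel's inequality in (A.3) is an equality, and $m_0$ and $\lambda K^*$ have the same residual on $W_{h^*}$. Hence $K^*$ is quadratic there. It vanishes at $h^*$ because the mixing distribution has no atom. So it is $(h^*-z)_+$ times a linear function. □

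### A.5 Proof of Theorem 4

Put $Z_i=(X_i-x_n)/\tau_n$ and $n_0=nf_X(x_0)\tau_n^d$. Then $n_0C^2\tau_n^{2k}=\sigma^2(x_0)$, and $n_0$ grows as a power of $n$. Write $m(x_n+\tau_nz)=C\tau_n^k\tilde m(z)$. On any fixed ball, for large $n$, the rescaled support is $\Gamma$ and $\tilde m$ satisfies the constraints of $\mathcal F(\Gamma)$. We measure errors in units of $C\tau_n^{k-s}$.

**Upper bound.** Let $W$ be a fixed window strictly larger than those in the mixture $K^*$. Each of the stated estimators has the form

$$(n_0\tau_n^s)^{-1}\sum_iK_n(Z_i)Y_i,\qquad K_n=K^*+P_nK_0.$$

Here $K_0$ is $1_W$, the Epanechnikov weight or the triangular weight. The polynomial $P_n\in\mathcal P$ is chosen so that $\mathcal P$ is reproduced exactly.

Let $A_n$ be the event that the finitely many sample moments defining $P_n$ are within $\delta_n$ of their limits. By Bernstein's inequality we can choose $\delta_n\to0$ with $\Pr(A_n^c)=o(1/n)$. On $A_n$ we have $\sup|K_n-K^*|=O(\delta_n)$. Off $A_n$ the estimator is set to zero. The target is uniformly bounded over $\mathcal L_n$, by (A.3) on a window of fixed size, so this event contributes a negligible amount.

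By exact reproduction we may subtract from $\tilde m$ its least squares polynomial on $W$. The remainder $\rho$ has uniformly bounded norm in $L^2(W)$. Uniformly over the class, $n_0^{-1}\sum_iK^*(Z_i)\rho(Z_i)$ has mean $\langle K^*,\rho\rangle+o(1)$ and variance $O(1/n_0)$.

Replacing $K^*$ by $K_n$ changes this sum by at most $O(\delta_n)\,n_0^{-1}\sum_i|\rho(Z_i)|1_W(Z_i)$, which tends to zero in mean square. The errors $\varepsilon_i$ contribute variance $\|K^*\|^2+o(1)$. By Lemma 1(i) the maximum risk is at most

$$b(\lambda)^2+\|K^*\|^2+o(1)=r(\Gamma)+o(1).$$

**Lower bound.** Take $\tilde m=\xi g$ with $|\xi|\le1$ and $g$ from Lemma 1. These functions belong to $\mathcal L_n$ for large $n$. On windows too large for Condition A(a) to apply, the constraint holds because $\|g\|$ is fixed while the permitted lack of fit tends to infinity.

Given the design, the information about $\xi$ is

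$$I_n=C^2\tau_n^{2k}\sum_i g(Z_i)^2/\sigma^2(X_i),$$

which tends to $I=\|g\|^2$ in probability. By (A.6), every linear estimator has conditional risk at least $\theta(g)^2/(1+I_n)$ at $\xi=1$. Taking expectations proves (4.1).

For normal errors, fix $\eta>0$ and give $\xi$ a least favorable prior on $[-1,1]$ for information $I+\eta$. On the event $I_n\le I+\eta$, the conditional Bayes risk is at least $0.8\,\theta(g)^2/(1+I+\eta)$. Let $n\to\infty$ and then $\eta\to0$. □

### A.6 Proof of Theorem 5

Let $A=B^THB$, and let $Z$ be uniform on the unit ball. The constant $C^2$ is proportional to

$$\operatorname{Var}(Z^TAZ)=\frac{2}{(d+2)(d+4)}\,F(A),\qquad F(A)=\operatorname{tr}A^2-\frac{(\operatorname{tr}A)^2}{d+2}.$$

The leading term of (4.1) is therefore proportional to $F(A)^{d/(d+4)}$. As $B$ varies, $A$ runs over all symmetric matrices with the signature and determinant of $H$. Since $F(A)\ge2\operatorname{tr}A^2/(d+2)$, the minimum is attained.

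At a minimum, the Lagrange conditions say that every eigenvalue $\xi$ of $A$ solves

$$\xi^2-\xi\,\frac{\operatorname{tr}A}{d+2}=\frac{F(A)}{d}.$$

This equation has one positive root $\xi_+$ and one negative root $\xi_-$. Their sum is $(d_+\xi_++d_-\xi_-)/(d+2)$. Hence $\xi_+=\kappa(d_++2)$ and $\xi_-=-\kappa(d_-+2)$ for some $\kappa>0$. The stated $BB^T$ gives exactly these eigenvalues.

The determinant fixes $\kappa$, and

$$F(A)=-d\,\xi_+\xi_-=d\,|\det H|^{2/d}\Big(\frac{d_-+2}{d_++2}\Big)^{(d_+-d_-)/d}.$$

For a definite Hessian this equals $2d\,|\det H|^{2/d}/(d+2)$. Dividing, and raising the ratio to the power $d/(d+4)$, completes the proof. □
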